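# WHAT CAN A DIFFUSION U-NET LEARN TO PRESERVE? A SHARP INFORMATION THRESHOLD FOR TRAINED MULTISCALE INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A downsampling interface in a diffusion U-Net is predictively sufficient when it retains what the denoiser needs. Existing exact results assume a structured data model or an interface fixed before the data are seen, whereas a U-Net's encoder is nonlinear and trained. We determine what training can add. For an arbitrary population and $N$ training images, every interface built from local computations treats training and fresh images alike, unless one patch together with the interface carries about $\log N$ nats about a fresh image. This holds simultaneously for all encoders, allows skip connections and any number of communication rounds, and involves no parameter count. The threshold is sharp up to logarithmic terms. For $N$ random Gaussian templates we evaluate it, obtaining the exact exchange rate between interface bits and SNR. The best learned encoder has the same threshold as a data-independent quantizer, and no finite number of bits per pixel is sufficient at every SNR. An unconditional separation between denoising and generation follows. For every $R$, there is a Gaussian mixture on $d$ pixels that a decoder samples exactly from $O(\log d)$ shared bits, while every optimally trained U-Net with $Rd$ interface bits generates a law at total variation distance $1-o(1)$ from it.

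## 1 INTRODUCTION

A diffusion model is trained to invert the corruption

$$x_t=a_tx_0+b_t\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d),$$

at each signal-to-noise ratio $\tau=a_t^2/b_t^2$ (Ho et al., 2020). In the operator notation of Williams et al. (2023), one level of a U-Net denoiser computes

$$U_i(v_i)=D_i\big(U_{i-1}(P_{i-1}E_iv_i),\,E_iv_i\big).$$

The decoder at a given location receives nearby detail through the skip connection. What it learns about distant locations must cross the interface $C_i=P_{i-1}E_i$.

Anonymous (2027) proposed judging this interface by its predictive sufficiency gap (PSG), the Bayes risk that it gives up. For Gaussian data and linear interfaces, that work identifies when the gap vanishes. It also gives an $8\times8$ example in which an SNR-dependent three-tap filter before the projection removes the gap. Its experiments train the pre-projection map on non-Gaussian data, a case that its Gaussian criterion does not cover.

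Training changes the problem. The network is optimized for the empirical law of $N$ images, which has only $\log N$ nats of entropy. An expressive encoder can store all $N$ images and compare its noisy patch with each of them. It might then send a short hash of the plausible candidates, which says little about a fresh image but identifies a training image once it is combined with the other patches' hashes. We therefore ask: *what can a trained nonlinear interface preserve about its data, how wide must it be to be sufficient, and what does the model generate when it is narrower?*

We answer these questions in order. First, for every population, we prove that such shortcuts do not exist. Training and fresh images are indistinguishable to every interface that carries less than about $\log N$ nats to each patch, where information is measured on fresh images. Above this level they can be distinguished. Second, we compute the resulting threshold for random Gaussian templates. With patches of $n$ pixels, an interface of $B$ bits is worth exactly

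$$d_{\rm eff}(B)=n+(d-n)\big(1-2^{-2B/(d-n)}\big)$$

of the $d$ noisy pixels. Third, we identify the law generated by every near-optimal network below this threshold. This gives an exponential gap between the width needed to represent a distribution and the width needed to learn it by denoising.

## 2 Related Work

**U-Nets and multiresolution structure.** Mei (2024) shows that U-Nets approximate belief propagation on hierarchical models, using messages whose dimension is the latent alphabet size. Anonymous (2027) characterizes sufficient linear interfaces for Gaussian data. Levine & Weiss (2026) observe that changing the pooling depth can switch a U-Net between copying and generalizing. We give limits that hold for all nonlinear encoders, with skip connections present.

**Information restriction and memorization.** Biroli et al. (2024) locate the noise level at which the unrestricted empirical denoiser collapses onto the training set, and Kamb & Ganguli (2025) analyze local denoisers. The closest result is that of Hunt et al. (2026). For a prescribed restricted observation, they place the memorization transition where its mutual information equals $\log N$. For a fixed channel, indistinguishability below this level is the soft-covering phenomenon (Wyner, 1975; Han & Verdú, 1993). Theorem 1 proves that the same threshold holds when the observation is designed after seeing the sample. This does not follow from general principles. Information-bottleneck generalization bounds for fixed encoders (Shamir et al., 2010) do not carry over to learned ones (Hafez-Kolahi et al., 2019), and Kawaguchi et al. (2023) add a term for the encoder's dependence on the sample. Here locality and input noise remove the need for that term.

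**Communication limits and sampling failures.** The achievability half of Theorem 2 is compress-and-forward relaying (Cover & El Gamal, 1979). Matching converses are known when relays are denied the codebook (Sanderovich et al., 2008; Estella Aguerri et al., 2019). Our encoders know the codebook and may interact. For arbitrary codebooks, Wu et al. (2019) show that a finite-rate Gaussian relay falls short of full cooperation, without determining the exact rate. Montanari & Vu (2025) show, under a computational conjecture, that some near-optimal efficient denoisers sample incorrectly, as do all those meeting additional regularity conditions. Theorem 3 concerns communication-limited networks. It is unconditional and covers every near-optimizer.

Our proof of Theorem 1 uses three classical ideas: one-sided bounds on rectangles (Babai et al., 1986), Maurey's sampling method (Pisier, 1981), and PAC-Bayesian change of measure (Catoni, 2007).

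## 3 Predictive Sufficiency at Learned Interfaces

### 3.1 Interfaces with Skip Access

Let $\pi$ be any probability law on $\mathbb R^d$. Draw a sample $x^{(1)},\dots,x^{(N)}$ independently from $\pi$, with $N\ge2$, and let $\hat\pi$ be its empirical law. At a fixed diffusion time, write $X$ for the clean image and $Y=aX+b\varepsilon$ for the noisy one, with $a,b>0$. The symbols $\mathbb P,\mathbb E$ refer to $X\sim\pi$, and $\hat{\mathbb P},\hat{\mathbb E}$ refer to $X\sim\hat\pi$. Logarithms are natural unless marked otherwise.

Partition the coordinates into $K$ patches, so that $Y=(Y_1,\dots,Y_K)$.

**Definition 1** (Interface). *A $B$-bit interface is a measurable map $Z=C(Y)$ with at most $2^B$ values, each of whose level sets is a product $A_1\times\dots\times A_K$. The view of patch $j$ is $V_j=(Y_j,Z)$. A $B$-bit denoiser consists of such an interface and a measurable output $f_j(V_j)$ on each patch.*

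The basic example encodes each patch into $B/K$ bits by an arbitrary function. The coarse sub-U-Net is then a function of $Z$ and costs nothing, whatever its depth or attention pattern. The skip connection supplies $Y_j$ exactly.

More generally, patches may take turns publishing bits that depend on their own pixels and on all earlier bits. Each published bit constrains only the speaker's patch, so the level sets are still products (Kushilevitz & Nisan, 1997). This covers convolutions across patch boundaries, global normalization statistics, and stacked U-Nets. All maps may depend on the diffusion time and on the whole sample.

With the skip connection included, the risk and the sufficiency gap are

$$R^\star(C)=\sum_j\mathbb E\|X_j-\mathbb E[X_j\mid V_j]\|^2,\qquad \Delta^{\rm PSG}(C)=R^\star(C)-\mathbb E\|X-\mathbb E[X\mid Y]\|^2 .$$

Hats denote the same quantities under $\hat\pi$. For the noise target, both are multiplied by $\tau=a^2/b^2$.

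Finally, define the information densities

$$\imath_j=\log\frac{d\mathbb P_{X,V_j}}{d(\mathbb P_X\otimes\mathbb P_{V_j})}(X,V_j),\qquad \imath^\star=\max_j\imath_j .$$

Thus $\mathbb E\,\imath_j=I(X;Y_j,Z)$. These quantities are always computed on a fresh image, with the interface held fixed.

### 3.2 The Information Threshold

**Theorem 1** (Threshold for learned interfaces). *There is a universal constant $C_0$ with the following property. Fix a measurable $w:\mathbb R^d\to[0,1]$, an integer $B\ge1$, numbers $\eta,\delta\in(0,1/2)$, and $h\ge0$ such that*

$$h\le\log N-\log\!\Big(C_0K^3\eta^{-5}\big(B+\log\tfrac1\delta\big)\log N\Big).\tag{1}$$

*With probability at least $1-\delta$ over the sample, the following holds simultaneously for every $B$-bit interface, every patch $j$, and every measurable $[0,1]$-valued $g$:*

$$\big|\hat{\mathbb E}[w(X)g(V_j)]-\mathbb E[w(X)g(V_j)]\big|\le\eta+\mathbb P(\imath^\star>h).$$

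No assumption is made on $\pi$, and neither the dimension nor the complexity of the encoders appears. The bit budget enters (1) only through $\log B$. The interface may therefore be far wider than $\log N$ bits, as long as most of what it transmits is noise. The full image $Y$ may also identify the training index with near certainty.

The threshold cannot be raised by more than logarithmic terms.

**Proposition 1** (Matching converse). *Fix a $B$-bit interface independently of the sample, and let $\Phi=\mathbb P(\imath^\star>\log(KN/\eta))$. With $K$ additional bits, there is a test $g$ such that $\hat{\mathbb E}g-\mathbb Eg\ge\Phi-\eta$ on average over the sample. With $\lceil\log_2N\rceil$ further bits, the training index is published correctly with average probability at least $\Phi-\eta$.*

Suppose that the information densities concentrate and the logarithmic terms are negligible. The two results then say that a $B$-bit network can recognize its training set precisely when

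$$\sup_C\ \max_j\ I(X;Y_j,C(Y))>\log N .$$

The left side depends only on the population. Below the threshold, the population also determines which interface is best.

**Corollary 1** (Training and population gaps). *Suppose that $\pi$ is supported on $[-1,1]^d$ and that (1) holds. With probability at least $1-(2d+1)\delta$, every $B$-bit denoiser with values in $[-1,1]^d$ and $\mathbb P(\imath^\star>h)\le\eta$ has training and population risks within $32d\eta$ of each other. For all such interfaces,*

$$\big|\hat\Delta^{\rm PSG}(C)-\Delta^{\rm PSG}(C)-c\big|\le32d\eta,$$

*where $c$ does not depend on $C$.*

Taking $\eta$ to be an inverse polynomial in $d$ costs only $O(\log d)$ in (1). Minimizing the training loss over any family of these denoisers then minimizes the population loss up to a negligible total error, however many parameters the family has.

The proof of Theorem 1 cannot take a union bound over encoders. It instead approximates the likelihood of each interface value by a product of averages over sampled noisy patches. If the interface value has information density $u$, about $e^{h-u}$ sampled patches suffice, and the normalized likelihood has height about $e^u$. The deviation between sample and population is governed by the product of these two numbers, which is $e^h$ for every $u$. Proofs are in Appendix A.

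## 4 An Exact Bit–SNR Law for Pre-Projection Encoders

We now evaluate the threshold for $N$ random templates drawn from $\pi=\mathcal N(0,I_d)$. Take $K\ge2$ patches of $n=d/K$ pixels, and normalize

$$Y=\sqrt\kappa\,X+\sqrt{1-\kappa}\,\varepsilon,\qquad\kappa=\frac\tau{1+\tau}.$$

With $d_{\rm eff}$ as in Section 1, define

$$\tau_B=\frac{2\log N}{d_{\rm eff}(B)},\qquad\tau_\infty=\frac{2\log N}d .$$

**Theorem 2** (Exact threshold). *Fix $\gamma\in(0,1)$.*

*(a) For each $r\ge1$ there is a constant $C_{\gamma,r}$ such that the following holds. Suppose that $d\ge C_{\gamma,r}$, $\log N\ge C_{\gamma,r}\log d$, $1\le B\le d^r$, and $\tau\le\min\{1,(1-\gamma)\tau_B\}$. With probability at least $1-d^{-r}$, every $B$-bit interface satisfies*

$$\max_j{\rm TV}\big(\hat{\mathbb P}_{V_j},\mathbb P_{V_j}\big)\le d^{-r},\qquad\sum_j\hat{\mathbb E}\big\|\hat{\mathbb E}[X_j\mid V_j]-\sqrt\kappa\,Y_j\big\|^2\le d^{-r}.$$

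*(b) Let $B=\lfloor Rd\rfloor$ for a fixed $R>0$, and let $n,N\to\infty$ with $\log N=o(d)$. If $\tau\ge(1+\gamma)\tau_B$, some $B$-bit denoiser has training risk $o(d)$ in probability. Its first round quantizes patches without reference to the sample or the SNR. The full-input Bayes denoiser has training risk $o(d)$ already for $\tau\ge(1+\gamma)\tau_\infty$.*

Below $\tau_B$, the optimal network is essentially the pixelwise shrinkage $Y\mapsto\sqrt\kappa Y$, which ignores the templates. Above $\tau_B$, it recovers the template. Learning the encoder, conditioning it on time, and adding rounds do not improve the leading-order threshold of fixed quantization. When $K\to\infty$, a single encoder–decoder pass attains it.

**Corollary 2** (No finite rate is sufficient). *Under the scaling in (b), suppose that $\log N\ge C_{\gamma,1}\log d$ and $(1+\gamma)\tau_\infty\le\tau\le(1-\gamma)\tau_B$. Then*

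$$\frac1d\inf_C\hat\Delta^{\rm PSG}(C)\longrightarrow1\quad\text{in probability},$$

*where the infimum is over all $B$-bit interfaces. For every finite $R$, this SNR interval is nonempty when $\gamma$ is small enough.*

The gap is asymptotically the entire variance of the data, although the data can have only $O(\log d)$ bits of entropy. Exact pre-projection repair at a fixed bit rate therefore fails for typical finite data sets.

**Channel doubling.** For the usual channel schedule, the interval is polynomially wide. Consider a square image and a U-Net with $O(2^i)$ channels after $i$ halvings. Suppose that each level has $O(1)$ convolutions of bounded kernel size and that activations have $O(\log d)$ bits. Use patches of side $2^k$. Publish the activations near patch boundaries on the $k$ finest levels, together with all activations entering level $k$. Each level costs $O(2^k)$ activations per patch, so $B=O(2^{-k}d\log^2d)$, whatever the coarser levels do. Since $d_{\rm eff}\le n+2B\log2$, choosing $2^k\asymp d^{1/3}$ gives

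$$d_{\rm eff}=O(d^{2/3}\log^2d),\qquad\tau_B/\tau_\infty=\Omega(d^{1/3}/\log^2d).$$

## 5 End-to-End Generation

A positive sufficiency gap does not by itself imply poor samples. Theorem 2 gives more than a gap, because it identifies the optimal denoiser on the inputs that the sampler visits.

With the same templates and $0<\kappa_0\le1/2$, let the target law be

$$\mu=\frac1N\sum_{i=1}^N\mathcal N\big(\sqrt{\kappa_0}\,x^{(i)},\,(1-\kappa_0)I_d\big).$$

Given the index $i$, the pixels are independent. A decoder therefore samples $\mu$ exactly from $\lceil\log_2N\rceil$ shared bits and local noise.

Take any DDPM schedule $\beta_1,\dots,\beta_T\in(0,1/2]$, with $a_t^2=\prod_{s\le t}(1-\beta_s)$ and $b_t^2=1-a_t^2$. Starting from $\tilde x_T\sim\mathcal N(0,I_d)$, the ancestral sampler is

$$\tilde x_{t-1}=\frac{\tilde x_t-(\beta_t/b_t)f_t(\tilde x_t)}{\sqrt{1-\beta_t}}+\sqrt{\beta_t}\,\varepsilon_t,\qquad t=T,\dots,1,$$

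where the $\varepsilon_t$ are independent standard Gaussians. Each noise predictor $f_t$ is a $B$-bit denoiser with its own interface. Let $e_t$ be its noise-prediction MSE under $x_0\sim\mu$, minus the infimum over all $B$-bit denoisers. Its optimization error in the variational objective is

$$e=\sum_tW_te_t,\qquad W_t=\frac{\beta_t}{2(1-\beta_t)b_t^2}\le1 .$$

**Theorem 3** (Every near-optimal network misses the mixture). *Fix $\gamma\in(0,1)$ and $r\ge1$. Let $d\to\infty$ with $B,T\le d^r$ and $\log N\ge C_{\gamma,r+2}\log d$. Suppose that*

$$(1+\gamma)\tau_\infty\le\kappa_0,\qquad\frac{\kappa_0}{1-\kappa_0}\le(1-\gamma)\tau_B .$$

*With probability $1-o(1)$ over the templates, every sequence of $B$-bit predictors generates a law $\tilde\mu$ satisfying*

$${\rm TV}\big(\tilde\mu,\mathcal N(0,I_d)\big)\le3\sqrt e+o(1),\qquad{\rm TV}(\tilde\mu,\mu)\ge1-3\sqrt e-o(1).$$

*The $o(1)$ terms do not depend on the predictors.*

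**Corollary 3** (Denoising versus generation). *For all fixed $R>0$ and $r\ge1$, and any schedules with $T\le d^r$, there are mixtures of $d^{O(1)}$ spherical Gaussians with the following properties. A decoder samples the mixture exactly from $O(\log d)$ shared bits. Every network with at most $Rd$ interface bits per step and optimization error $o(1)$ generates a law at total variation distance $1-o(1)$ from it.*

The loss here is evaluated on $\mu$ itself, so the failure persists with unlimited training data from the mixture. Polynomially many sampling steps do not remove it either.

## 6 Discussion and Limitations

The results have two readings. If the templates are a training sample, Theorem 3 describes ideal generalization: a network that could store every image generates the population instead. If the templates are real modes of the target, the same theorem describes their complete loss. In both cases the outcome is decided by whether the information reaching a patch exceeds the logarithm of their number.

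Theorem 1 holds for every population, but the closed-form threshold and the generation theorem are for white Gaussian templates. The logarithmic correction in (1) is not optimized and can exceed $\log N$ at practical sizes, so the result is a scaling law and not a numerical certificate. At low noise, one patch may already carry more than $\log N$ nats. Proposition 1 then shows that the interface alone cannot prevent memorization.

Treating all boundary activations as public strengthens the network, so the exponent $1/3$ for channel doubling is only a lower bound. Theorem 3 requires small total optimization error, and it does not exclude good samplers obtained from other objectives. We report no experiments and make no claim about the FID ordering observed by Anonymous (2027).

## 7 Conclusion

A trained U-Net interface cannot distinguish its sample from the population until about $\log N$ nats reach a single patch. For random templates this yields an exact bit–SNR law, attained by fixed quantization. Predictive sufficiency can then require more than any fixed number of bits per pixel. Optimal denoising can also fail to generate a distribution that the decoder represents with logarithmically many bits.

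## AI use statement

This manuscript, including its proofs, was produced by an AI system.

## Reproducibility statement

All results are theoretical. Appendix A contains the proofs and states the three external results that they use.

## A PROOFS

### A.1 Proof of Theorem 1

**Notation for this proof.** Write $\pi(f)=\int f\,d\pi$, and likewise for $\hat\pi$. Let $P_j$ be the population law of $Y_j$. Let $\lambda_j(x,\cdot)>0$ be the density of $Y_j$ given $X=x$ with respect to $P_j$.

For a box $A=\prod_jA_j$ with $p=\mathbb P(Y\in A)>0$, define

$$\psi_j(x)=\mathbb P(Y_j\in A_j\mid X=x),\qquad L(x)=\frac1p\prod_j\psi_j(x),$$

$$q_j(y)=\mathbb P(Y_l\in A_l\text{ for all }l\ne j\mid Y_j=y).$$

These functions are positive because Gaussian noise has a positive density. The patches are independent given $X$, so $\pi(L)=1$. If $A$ is a level set of an interface, then on $A$ the information density is given by

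$$e^{\imath_j(x,y)}=\frac{\lambda_j(x,y)\prod_{l\ne j}\psi_l(x)}{q_j(y)}=L(x)\,\frac{p\,\lambda_j(x,y)}{\psi_j(x)q_j(y)},\qquad y\in A_j.\tag{2}$$

This depends on the interface only through $A$, so we use it as the definition for an arbitrary box. Put $H=e^h$ and

$$\theta_j(x)=\mathbb P\big(\imath_j(x,Y_j)\le h\mid X=x,\ Y_j\in A_j\big),\qquad\theta=\prod_j\theta_j .$$

Conditional independence gives

$$\mathbb P(Y\in A,\ \imath^\star\le h\mid X=x)=pL(x)\theta(x).\tag{3}$$

By (2) and $\int_{A_1}q_1\,dP_1=p$, we have $\mathbb E[e^{-\imath_1}\mid X=x,Y_1\in A_1]=1/L(x)$. Markov's inequality therefore gives

$$\theta(x)L(x)\le H.\tag{4}$$

**Lemma 1** (Uniform lower bound on boxes). *There is a universal constant $C_1$ with the following property. Fix a measurable $w:\mathbb R^d\to[0,1]$, $B\ge1$, $H\ge1$, and $\xi,\delta\in(0,1/4)$. Suppose that*

$$N\ge C_1K^2\xi^{-4}\big(B+\log\tfrac1\delta\big)H\log N .$$

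*With probability at least $1-\delta$, every box with $p>0$ satisfies*

$$\hat\pi(wL)\ge\pi(wL\theta)-16\xi-\frac{2\xi}B\log\frac4p .$$

We prove the lemma in the next three subsections. The symbol $\mathsf E$ denotes expectation over the auxiliary randomness introduced there.

#### A.1.1 An unbiased approximation of the likelihood

Fix a box. A *replica of patch $j$* is a pair $(y,c)$ drawn as follows. First draw $y$ from $\mathbf 1_{A_j}q_j\,dP_j/p$, which is the law of $Y_j$ given $Y\in A$. Then round $1/q_j(y)$ randomly to an adjacent power of two $c$, preserving its mean. Thus

$$1\le c\le2/q_j(y),\qquad\mathsf E[c\lambda_j(x,y)]=\psi_j(x)/p .$$

The *reference law* of a replica draws $y\sim P_j$ and, independently, gives each $c\in\{1,2,4,\dots\}$ probability $1/(2c)$. It does not depend on the box. The density of a replica with respect to this law is at most

$$\frac{q_j(y)}p\cdot2c\le\frac4p.\tag{5}$$

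Let $\sigma\ge1$ be the power of two in $[p^{1-K},2p^{1-K})$. Set $\chi=p^{1-K}/\sigma\in(1/2,1]$ and $m(x)=\chi L(x)$. From $\ell$ independent replicas of each patch, form

$$F(x)=\frac1\sigma\prod_{j=1}^K\frac1\ell\sum_{k=1}^\ell c_{jk}\lambda_j(x,y_{jk}).$$

Then $\mathsf EF(x)=m(x)$ for every $x$.

Fix $x$ and suppress it from the notation. We can write

$$F=m\prod_j\frac1\ell\sum_ku_{jk},\qquad u_{jk}=\frac{p\,c_{jk}\lambda_j(x,y_{jk})}{\psi_j}.$$

Define $\tilde F\le F$ by replacing $u_{jk}$ with zero whenever $\imath_j(x,y_{jk})>h$. Each truncated term has mean $\theta_j$, and by (2) it is at most $2H/m$. With $\zeta=2H/(m\ell)$, the $j$th average therefore has second moment at most $\theta_j(\theta_j+\zeta)$. Hence

$$\frac{\operatorname{Var}\tilde F}{m^2}\le\theta\Big[\prod_j(\theta_j+\zeta)-\prod_j\theta_j\Big]\le\theta\big[(1+\zeta)^K-1\big].$$

The last bracket is at most $2K\zeta$ when $K\zeta\le1$. We conclude that

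$$\mathsf E\tilde F=\theta m,\qquad\operatorname{Var}\tilde F\le\frac{4KH\theta m}\ell\quad\text{if }\ell\ge\frac{2KH}m.\tag{6}$$

#### A.1.2 Matching the number of replicas to the likelihood

Set $\Gamma=8KH/\xi$. Call $s$ a *level* if it is an integer power of two in $[\xi^2/4,\Gamma]$, and let $J$ be the number of levels. For $C_1$ large, $J\le\log_2(64KH/\xi^3)\le\log_2N$.

For each level $s$, draw two copies $F_s,F'_s$ of the estimator with $\ell=\lceil\Gamma/s\rceil$. All copies are independent. Let $\hat s(x)$ be the largest level with $F'_s(x)\ge s$, and let $\hat s(x)=0$ if there is none. Define

$$G_s(x)=\mathbf 1\{\hat s(x)=s\}\min\{F_s(x),s/\xi\}.$$

The function $G_s$ uses only replicas from levels at least $s$. There are at most $2K\sum_{s'\ge s}2\Gamma/s'\le8K\Gamma/s$ of these.

We claim that, for every $x$,

$$\theta m-5\xi m-\xi\ \le\ \sum_s\mathsf EG_s\ \le\ m.\tag{7}$$

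The upper bound holds because $\hat s$ is independent of each $F_s$, and $\mathsf EF_s=m$.

The lower bound is trivial if $\theta<\xi$ or $m<\xi$. Otherwise $\xi^2\le\theta m\le H$ by (4), so the power of two $s_0\in(\theta m/4,\theta m/2]$ is a level. At this level $\ell\ge2\Gamma/(\theta m)$. Chebyshev's inequality and (6) give

$$\Pr(F'_{s_0}<s_0)\le\frac{16KH}{\ell\theta m}\le\xi .$$

Markov's inequality gives $\Pr(\hat s>m/\xi)\le\sum_{s>m/\xi}m/s\le2\xi$. Thus $\theta m/4<\hat s\le m/\xi$ with probability at least $1-3\xi$.

For any level $s$ in this range, $\ell\ge8KH/m$, so (6) gives $\mathsf E\tilde F_s^2\le\frac32\theta m^2$. Using $\min\{u,v\}\ge u-u^2/(4v)$, we obtain

$$\mathsf E\min\{F_s,s/\xi\}\ge\theta m-\frac\xi{4s}\cdot\frac32\theta m^2\ge\theta m-\frac32\xi m .$$

Independence of $\hat s$ and $F_s$ now proves (7).

#### A.1.3 One event for all boxes

A *description* consists of a level $s$, a power of two $\sigma\ge1$, and the replicas at all levels at least $s$. It determines the function

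$$g=\frac\xi s\,wG_s:\mathbb R^d\to[0,1]$$

with no further reference to the box.

Let $Q_0$ be the law on descriptions that chooses $s$ uniformly, chooses $\sigma$ with probability $1/(2\sigma)$, and draws the replicas independently from their reference laws. It depends on neither the sample nor the box.

For $u\in[0,1]$ we have $e^{-\xi u}\le1-\xi(1-\xi)u$. Hence, for each fixed description, the variable

$$\exp\big\{\xi N[(1-\xi)\pi(g)-\hat\pi(g)]\big\}$$

has mean at most one over the sample. By Fubini's theorem and Markov's inequality, its $Q_0$-integral is at most $1/\delta$ with probability at least $1-\delta$. Fix a sample in this event. For every law $Q$ with $dQ/dQ_0\le e^\Lambda$, Jensen's inequality gives

$$\int\big[(1-\xi)\pi(g)-\hat\pi(g)\big]\,dQ\le\frac{\Lambda+\log(1/\delta)}{\xi N}.\tag{8}$$

This includes laws $Q$ that depend on the sample.

Now take any box and any level $s$, and let $Q$ be the law of the resulting description. By (5), the replica count, and $2\sigma\le(4/p)^K$, we may take

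$$\Lambda=\log J+\frac{9K\Gamma}s\log\frac4p .$$

Multiply (8) by $s/\xi$ and sum over levels, using $\sum_ss\le2\Gamma$. For $C_1$ large enough,

$$\sum_s\mathsf E\big[(1-\xi)\pi(wG_s)-\hat\pi(wG_s)\big]\le\frac\Gamma{\xi^2N}\Big(2\log\frac J\delta+9KJ\log\frac4p\Big)\le\xi+\frac\xi B\log\frac4p .$$

Inequality (7) holds at every $x$, including the sample points. Together with $\pi(m)\le1$, it gives

$$\chi\hat\pi(wL)\ge\sum_s\mathsf E\,\hat\pi(wG_s)\ge\chi\pi(wL\theta)-8\xi-\frac\xi B\log\frac4p .$$

Dividing by $\chi>1/2$ proves Lemma 1. □

#### A.1.4 From boxes to views

Suppose that the conclusion of Lemma 1 holds for both $w$ and $1-w$. The level sets of a $B$-bit interface satisfy $\sum p\log(4/p)\le(B+2)\log2\le3B$. Multiply the lemma by $p$, sum over any set $\mathcal T$ of interface values, and use (3):

$$\hat{\mathbb E}[w\mathbf 1_{Z\in\mathcal T}]\ge\mathbb E[w\mathbf 1_{Z\in\mathcal T}\mathbf 1_{\imath^\star\le h}]-22\xi .$$

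The same bound holds for $1-w$. Apply these bounds to the two terms of $1-w\mathbf 1_{Z\in\mathcal T}=w\mathbf 1_{Z\notin\mathcal T}+(1-w)$ to obtain the opposite inequality. Thus

$$\big|\hat{\mathbb E}[w\mathbf 1_{Z\in\mathcal T}]-\mathbb E[w\mathbf 1_{Z\in\mathcal T}]\big|\le44\xi+\mathbb P(\imath^\star>h).\tag{9}$$

To treat a function $g(V_j)$, fix $u\in[0,1]$ and let patch $j$ publish the extra bit $O=\mathbf 1\{g(V_j)>u\}$. Then $(Z,O)$ is a $(B+1)$-bit interface. Its information densities satisfy

$$\imath'_l=\imath_l+\log\frac{\mathbb P(O\mid X,V_l)}{\mathbb P(O\mid V_l)}\le\imath_l-\log\mathbb P(O\mid V_l).$$

Since $O$ is binary, the event $\mathbb P(O\mid V_l)<\xi/K$ has probability at most $\xi/K$. Therefore

$$\mathbb P\big(\max_l\imath'_l>h+\log(K/\xi)\big)\le\mathbb P(\imath^\star>h)+\xi .$$

Apply Lemma 1 to $w$ and $1-w$ with $\xi=\eta/45$, and with $B+1$, $Ke^h/\xi$, and $\delta/2$ in place of $B$, $H$, and $\delta$. Its hypothesis follows from (1) when $C_0$ is large. Then (9), applied to $(Z,O)$, proves the theorem for the indicator $O$. Integrating over $u\in[0,1]$ proves it for $g$. □

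### A.2 Proof of Proposition 1 and Corollary 1

Proposition 1 uses threshold decoding (Shannon, 1957). Let $h_+=\log(KN/\eta)$. Patch $j$ publishes a flag if $\imath_j(x^{(i)},V_j)>h_+$ for some $i$. The test $g$ is the indicator that some flag is raised.

If $x\sim\pi$ is independent of $V_j$, then $e^{\imath_j(x,V_j)}$ has mean one, so $x$ passes with probability at most $e^{-h_+}$. On a fresh image, a flag is therefore raised with average probability at most $\eta$.

On a training image, averaging over the sample gives the true image and its views their population law. The true index passes in some patch with probability $\Phi$. Some other index passes with probability at most $\eta$. Letting the first flagged patch publish a passing index proves both claims. □

For Corollary 1, fix a pixel $k$, and put $w=(1+X_k)/2$ and $g=(1+f_k)/2$. Then

$$(X_k-f_k)^2=4(w^2-2wg+g^2).$$

Apply Theorem 1 to the $2d+1$ weights $1$, $w$, and $w^2$. Each expectation changes by at most $2\eta$, so the total risk changes by at most $32d\eta$. Both Bayes denoisers for $C$ take values in $[-1,1]^d$, so $|\hat R^\star(C)-R^\star(C)|\le32d\eta$. Take $c$ to be the population full-input risk minus the training full-input risk. □

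### A.3 Proof of Theorem 2 and Corollary 2

We use three published results.

1. **Hypercontractivity** (Nelson, 1973). Let $U,U'$ be jointly Gaussian vectors whose coordinate pairs are i.i.d. with squared correlation $c$. Then $\|\mathbb E[f(U)\mid U']\|_{1+\gamma}\le\|f(U)\|_{1+c\gamma}$ for every $\gamma>0$.
2. **Chi-square tails** (Laurent & Massart, 2000). Each of the events $\chi_k^2\ge k+2\sqrt{ku}+2u$ and $\chi_k^2\le k-2\sqrt{ku}$ has probability at most $e^{-u}$.
3. **Sphere covering** (Wyner, 1967). For fixed $\vartheta\in(0,\pi/2)$, the unit sphere in $\mathbb R^n$ can be covered by $(\sin\vartheta)^{-n}e^{o(n)}$ caps of half-angle $\vartheta$.

Throughout, put $d'=d-n$ and $\rho=1-2^{-2B/d'}$, so that $d_{\rm eff}=n+\rho d'$.

#### A.3.1 The information in a view

**Lemma 2** (Information tail). *Let $\pi=\mathcal N(0,I_d)$, $\tau\le1$, $\gamma\in(0,1)$, and $u\ge1$. Every $B$-bit interface and every patch $j$ satisfy*

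$$\mathbb P\Big(\imath_j>(1+4\gamma)\frac{\tau d_{\rm eff}}2+\frac{9u}\gamma\Big)\le7e^{-u}.$$

*Proof.* Let $X',Y'$ be the coordinates outside patch $j$. For the realized box, put $A'=\prod_{l\ne j}A_l$, $p'=\mathbb P(Y'\in A')$, and $\psi'(x)=\mathbb P(Y'\in A'\mid X'=x)$. The patches are independent under this population, so (2) becomes

$$\imath_j=\log\lambda_j(X,Y_j)+\log\big(\psi'(X')/p'\big).$$

The first term equals $\frac n2\log(1+\tau)+\frac12(\|Y_j\|^2-\|\varepsilon_j\|^2)$. Its random part is distributed as $\sqrt\kappa$ times the inner product of two independent standard Gaussian vectors in $\mathbb R^n$. Since $\kappa\le1/2$, its moment generating function at $\gamma$ is $(1-\gamma^2\kappa)^{-n/2}\le e^{\gamma^2\kappa n}$. Except with probability $e^{-u}$,

$$\log\lambda_j\le(1+2\gamma)\frac{\tau n}2+\frac u\gamma.\tag{10}$$

For the second term, let

$$\mathcal B=\{y:\|y\|^2\le(1+\gamma)d'+3u/\gamma\},\qquad\psi^\circ(x)=\mathbb P(Y'\in A'\cap\mathcal B\mid X'=x).$$

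Except with total probability $4e^{-u}$, all three of the following hold:

$$p'\ge2^{-B}e^{-u},\qquad\|X'\|^2\ge(1-\gamma)d'-u/\gamma,\qquad\psi'(X')\le2\psi^\circ(X').\tag{11}$$

The first follows from $p'\ge p$ and the bound on the number of boxes. The second is a chi-square tail bound. For the third, note that $1-\psi^\circ/\psi'=\mathbb P(Y'\notin\mathcal B\mid X,Z)$ has mean at most $e^{-u}$, and apply Markov's inequality.

Fix a box satisfying the first condition. Let $\varphi_s$ be the density of $\mathcal N(0,sI_{d'})$, and set

$$v=1-\rho,\qquad\omega=1-\kappa\rho,\qquad c=\frac{\kappa v}\omega,\qquad f=\frac{\mathbf 1_{A'\cap\mathcal B}\,\varphi_1}{p'\varphi_v}.$$

We have $\int f\varphi_v\le1$. Since $v^{d'/2}=2^{-B}$, we also have

$$\log f\le\Lambda:=u+\frac\rho{2v}\Big((1+\gamma)d'+\frac{3u}\gamma\Big).$$

Let $U\sim\varphi_v$ and $U'=\sqrt\kappa U+\sqrt{1-\kappa}\,G$, with $G$ an independent standard Gaussian. Then $U'\sim\varphi_\omega$, and the squared correlation is $c$. Put $\bar f(x)=\mathbb E[f(U)\mid U'=x]$. The conditional law of $X'$ given $Y'$ is the same Gaussian kernel as that of $U'$ given $U$, so

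$$\varphi_1\psi^\circ/p'=\varphi_\omega\bar f .$$

Hypercontractivity and $\int f^{1+c\gamma}\varphi_v\le e^{c\gamma\Lambda}$ give

$$\int\bar f^{1+\gamma}\varphi_\omega\le e^{c\gamma(1+\gamma)\Lambda}.$$

Given the box, $X'$ has density $\varphi_1\psi'/p'$. On the set $\{\psi'\le2\psi^\circ\}$, this density is at most $2\varphi_\omega\bar f$. By Markov's inequality, after excluding further probability $2e^{-u}$ we have

$$\log\bar f(X')\le(1+\gamma)c\Lambda+u/\gamma .$$

Put $I_0=d'\kappa\rho/(2\omega)$. Since $\kappa/\omega\le\tau\le1$, we have $I_0\le\tau\rho d'/2$ and $c\Lambda\le(1+\gamma)I_0+5u/(2\gamma)$. By (11) and $-\log\omega\le(1-\omega)/\omega$,

$$\log\frac{\varphi_\omega}{\varphi_1}(X')=-\frac{d'}2\log\omega-\frac{\kappa\rho}{2\omega}\|X'\|^2\le\gamma I_0+\frac u{2\gamma}.$$

Combining these bounds gives

$$\log\frac{\psi'(X')}{p'}\le\log2+\big[(1+\gamma)^2+\gamma\big]I_0+\frac{13u}{2\gamma}\le(1+4\gamma)\frac{\tau\rho d'}2+\frac{8u}\gamma .$$

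Adding (10) proves the lemma. □

#### A.3.2 Below the threshold

Set

$$\eta=\tfrac12d^{-2r-4},\qquad\delta=d^{-r-2},\qquad u=\log(7K/\eta),\qquad h=(1-\gamma^2)\log N+36u/\gamma .$$

Lemma 2, with $\gamma/4$ in place of $\gamma$, gives $\mathbb P(\imath^\star>h)\le\eta$ for every $B$-bit interface. Since $K\le d$ and $B\le d^r$, condition (1) holds when $C_{\gamma,r}$ is large.

Let $[\cdot]$ denote clipping to $[-d,d]$. Apply Theorem 1 to the weight $1$ and to the $d$ weights $(1+[x_k]/d)/2$. With probability at least $1-d^{-r}/2$, all the corresponding errors are at most $2\eta$. The weight $1$ gives the total variation bound.

For a pixel $k$ in patch $j$, define

$$\nu=X_k-\sqrt\kappa Y_k,\qquad\nu^\circ=[X_k]-\sqrt\kappa[Y_k],\qquad\bar\nu=\hat{\mathbb E}[\nu\mid V_j],\qquad s=\operatorname{sign}\bar\nu .$$

Under the population, $\nu$ is centered and independent of $Y$, so $\mathbb E[\nu s]=0$. Expanding $\nu^\circ s$ into the bounded tests above gives $|\hat{\mathbb E}[\nu^\circ s]-\mathbb E[\nu^\circ s]|\le20d\eta$.

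We also have $\mathbb E|\nu-\nu^\circ|\le2e^{-d^2/2}$ and $\mathbb E\nu^4\le3$. By Markov's inequality, with probability at least $1-d^{-r}/2$, every pixel satisfies

$$\hat{\mathbb E}|\nu-\nu^\circ|\le8d^{r+1}e^{-d^2/2},\qquad\hat{\mathbb E}\nu^4\le12d^{r+1}.$$

This event does not depend on the interface. For large $d$, it follows that $\hat{\mathbb E}|\bar\nu|=\hat{\mathbb E}[\nu s]\le22d\eta$. Hölder's and Jensen's inequalities give

$$\hat{\mathbb E}\bar\nu^2\le(\hat{\mathbb E}|\bar\nu|)^{2/3}(\hat{\mathbb E}\nu^4)^{1/3}\le d^{-r-1}.$$

Summing over pixels proves part (a).

#### A.3.3 Above the threshold

Give each of patches $2,\dots,K$ a budget of

$$B_1=\Big\lfloor\frac{B-\lceil\log_2N\rceil}{K-1}\Big\rfloor$$

bits. Then $B_1/n=B/d'-o(1)$, which is bounded and bounded away from zero. By sphere covering, there are $2^{B_1}$ unit vectors such that every unit vector in $\mathbb R^n$ has inner product at least $\sqrt\rho-o(1)$ with one of them.

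Patch $l$ publishes the vector $u_l$ from this set that is closest to the direction of $Y_l$. Patch 1 forms

$$U=\big(Y_1,\sqrt{\rho n}\,u_2,\dots,\sqrt{\rho n}\,u_K\big)$$

and publishes the index maximizing $\langle x^{(i)},U\rangle$. Every patch outputs its part of that template.

Average over the sample, and let $I$ be the true index. Then $Y$ is standard Gaussian, so

$$\|U\|^2=(1+o_P(1))d_{\rm eff},\qquad\langle Y,U\rangle\ge(1-o_P(1))d_{\rm eff}.$$

Moreover, $x^{(I)}=\sqrt\kappa Y+\sqrt{1-\kappa}\,G$, where $G$ is standard Gaussian and independent of $Y$. Hence

$$\langle x^{(I)},U\rangle/\|U\|\ge(1-o_P(1))\sqrt{\kappa d_{\rm eff}}-O_P(1).$$

Since $\tau_B\to0$ and $\kappa$ increases with $\tau$, we have $\kappa d_{\rm eff}\ge(2+2\gamma-o(1))\log N$. The other $N-1$ normalized scores are standard Gaussian, and their maximum is at most $\sqrt{2\log N}$ with probability $1-o(1)$. The published index is therefore correct with probability $1-o(1)$.

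Because $\log N=o(d)$, the chi-square bound shows that $\max_i\|x^{(i)}\|^4$ has mean $O(d^2)$. By Cauchy–Schwarz, the training risk has mean $o(d)$. Taking $U=Y$ proves the full-input statement and completes part (b). □

If $K\to\infty$, one may instead quantize every patch with $\lfloor B/K\rfloor$ bits and let the coarse branch choose the index. The same calculation applies with $d(1-2^{-2R})=(1-o(1))d_{\rm eff}$, which proves the single-pass claim in Section 4.

For Corollary 2, note that $\kappa\to0$. Part (a) and orthogonality give, uniformly over interfaces,

$$\hat R^\star(C)=\hat{\mathbb E}\|X-\sqrt\kappa Y\|^2-O(d^{-1})=(1-\kappa)^2\hat{\mathbb E}\|X\|^2+\kappa(1-\kappa)d-O(d^{-1}).$$

This equals $(1+o_P(1))d$, while the full-input risk is $o_P(d)$ by part (b). Finally, $d'\ge d/2$ implies

$$d_{\rm eff}/d\le1-2^{-4R-1},\tag{12}$$

so the SNR interval is nonempty for small $\gamma$. □

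### A.4 Proof of Theorem 3 and Corollary 3

**The trained predictor.** Let $X$ be the template underlying $x_0\sim\mu$. Given $X$, the state $x_t$ has law $\mathcal N(\sqrt{\kappa_t}X,(1-\kappa_t)I_d)$, where $\kappa_t=\kappa_0a_t^2\le\kappa_0$. Thus Theorem 2(a) applies with exponent $r+2$ at every step. It holds at all $T$ steps with probability at least $1-d^{-2}$. Fix templates in this event.

Gaussian conditioning gives

$$\hat{\mathbb E}[\varepsilon\mid X,x_t]=\frac{b_t(x_t-\sqrt{\kappa_t}X)}{1-\kappa_t}.$$

Let $f_t^\star$ be the Bayes noise predictor for the interface used by $f_t$. On patch $j$,

$$f^\star_{t,j}-b_tx_{t,j}=\frac{b_t\sqrt{\kappa_t}}{1-\kappa_t}\big(\sqrt{\kappa_t}\,x_{t,j}-\hat{\mathbb E}[X_j\mid V_j]\big).$$

The squared prefactor is at most 2, so $\hat{\mathbb E}\|f_t^\star-b_tx_t\|^2\le2d^{-r-2}$. Orthogonality gives $\hat{\mathbb E}\|f_t-f_t^\star\|^2\le e_t$. Hence $g_t(x)=f_t(x)-b_tx$ satisfies

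$$\hat{\mathbb E}\|g_t\|^2\le2e_t+4d^{-r-2}.$$

**Transfer to Gaussian inputs.** The quantity $\min\{1,W_t\|g_{t,j}\|^2\}$ is a $[0,1]$-valued function of one view. Under the population, $x_t$ is standard Gaussian. Summing the total variation bound in Theorem 2(a) over patches and times gives

$$\Theta:=\sum_t\mathbb E_{x\sim\mathcal N(0,I_d)}\min\{1,W_t\|g_t(x)\|^2\}\le2e+T(K+4)d^{-r-2}\le2e+5/d .$$

**The sampler.** Let $\mathsf P$ be the path law of the sampler with predictor $b_tx$. Its update is $\tilde x_{t-1}=\sqrt{1-\beta_t}\,\tilde x_t+\sqrt{\beta_t}\,\varepsilon_t$, so all its marginals are standard Gaussian. Let $\mathsf Q$ be the path law with predictor $f_t$. Let $\mathsf Q^\circ$ be the path law obtained by replacing $g_t$ with zero wherever $W_t\|g_t\|^2>1$.

Adding $g$ to the predictor shifts the Gaussian transition, at a KL cost of exactly $W_t\|g\|^2$. The chain rule therefore gives ${\rm KL}(\mathsf P\,\|\,\mathsf Q^\circ)\le\Theta$. The measures $\mathsf Q$ and $\mathsf Q^\circ$ agree on the set of paths where no replacement occurs. The complement of this set has $\mathsf P$-probability at most $\Theta$. Pinsker's inequality yields

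$${\rm TV}(\mathsf P,\mathsf Q)\le\min\{1,\sqrt{\Theta/2}+\Theta\}\le2\sqrt\Theta\le3\sqrt e+5/\sqrt d .$$

Taking final marginals proves the first inequality of the theorem.

**Separation from the target.** Consider the set

$$\mathcal M=\Big\{x:\max_i\frac{\langle x^{(i)},x\rangle}{\|x\|}>\sqrt{(2+\gamma)\log N}\Big\},$$

and average over the templates. For an independent $x\sim\mathcal N(0,I_d)$, each normalized inner product is standard Gaussian. Thus $\mathcal M$ has average probability at most $N^{-\gamma/2}$.

For $x\sim\mu$, the vector $x$ is standard Gaussian after averaging. The score of its own template is $\sqrt{\kappa_0}\|x\|+\sqrt{1-\kappa_0}\,G$, with $G$ a standard normal variable. Since $\kappa_0d\ge2(1+\gamma)\log N$, this score exceeds the threshold with probability $1-o(1)$. By Markov's inequality, ${\rm TV}(\mu,\mathcal N(0,I_d))\to1$ in probability over the templates. The triangle inequality completes the proof of Theorem 3. □

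For Corollary 3, we may assume $r\ge2$, so that $B=\lfloor Rd\rfloor\le d^r$ for large $d$. Choose $\gamma$ such that $(1+\gamma)(1-2^{-4R-1})<1-\gamma$, and set

$$N=\lceil d^{\,C_{\gamma,r+2}}\rceil,\qquad\kappa_0=(1+\gamma)\tau_\infty .$$

Then $\kappa_0\to0$, and (12) verifies the hypotheses of Theorem 3 for large $d$. Any templates in its high-probability event give the required mixture, whose index has $O(\log d)$ bits. □
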